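# VISCOSITY SCHEMES FOR NONEXPANSIVE SEMIGROUPS IN SMOOTH BANACH SPACES, AND A NONEXPANSIVE RETRACT THAT IS NOT SUNNY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a closed convex subset of a real Banach space $E$, $f:C\to C$ a contraction, and $\{T(t):t\ge0\}$ a uniformly asymptotically regular nonexpansive semigroup on $C$. We study the schemes
$$x_t=\lambda_tf(x_t)+(1-\lambda_t)T(t)x_t,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T(t_n)x_n,$$
where $\lambda_t\to0$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $t_n\to\infty$. Both converge strongly if the norm is uniformly Gâteaux differentiable, with no reflexivity or compactness assumption. This condition on the norm is necessary and sufficient for the first scheme, for each constant $f$, to converge uniformly over the semigroups whose fixed point sets are convex, contain $0$ and attract at a fixed exponential rate.

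Fréchet differentiability is not enough. We give $\ell^2$ an equivalent uniformly convex, Fréchet differentiable norm with Opial's property in which, for any prescribed parameters, both schemes can fail to converge even weakly. The same holds for the methods of Browder and Halpern. Finally, every nonreflexive space with separable dual has an equivalent Fréchet differentiable norm in which a nonexpansive retract of a closed convex set is not a sunny nonexpansive retract of it.

**Key Words and Phrases:** Viscosity scheme, nonexpansive semigroup, sunny nonexpansive retraction, uniformly Gâteaux differentiable norm, renorming.

**2020 Mathematics Subject Classification:** 47H20, 47H09, 47J26, 46B03, 46B20.

## 1. Introduction

Throughout, $E$ is a real Banach space and $C\subset E$ is nonempty, closed and convex. A mapping is *nonexpansive* if it is $1$-Lipschitz. We write $\Sigma_C$ for the set of mappings $f:C\to C$ with a Lipschitz constant $k<1$. A *nonexpansive semigroup* on $C$ is a family $\{T(t):t\ge0\}$ of nonexpansive self-mappings with $T(0)=I$, $T(s+t)=T(s)T(t)$ and continuous trajectories. Its set of common fixed points is denoted by $F$.

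In 1967, Browder [4] and Halpern [9] approximated fixed points of a nonexpansive mapping $T$ in Hilbert space by
$$z_\lambda=\lambda u+(1-\lambda)Tz_\lambda\quad(\lambda\to0),\tag{1.1}$$
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n,\tag{1.2}$$
where $u\in C$ is fixed. Halpern observed that a general convergence theorem for (1.2) requires
$$\text{(C1)}\ \ \alpha_n\to0,\qquad\qquad\text{(C2)}\ \ \sum\alpha_n=\infty.$$

In 1973, Bruck [5] proved that in a uniformly smooth space every nonexpansive retract of $C$ is a sunny nonexpansive retract; see [11] for a survey. In 1980, Reich [14] showed that (1.1) converges in such spaces, and that the limit defines the sunny retraction. In 1984, Takahashi and Ueda [18] treated reflexive spaces with a uniformly Gâteaux differentiable norm whose bounded closed convex subsets have the fixed point property.

In 1983, Reich [15] asked the following. Given $E$, is there a sequence $\{\alpha_n\}$ for which (1.2) converges for all nonexpansive self-mappings of all weakly compact convex sets with the fixed point property? Shioji and Takahashi [16] obtained a positive answer when the norm is uniformly Gâteaux differentiable.

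Moudafi [12] and Xu [21] replaced $u$ by a contraction $f\in\Sigma_C$. For semigroups this leads to the viscosity schemes
$$x_t=\lambda_tf(x_t)+(1-\lambda_t)T(t)x_t,\qquad t>0,\tag{1.3}$$
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T(t_n)x_n,\qquad n\ge0.\tag{1.4}$$
We call the parameters *admissible* if $\lambda_t,\alpha_n\in(0,1)$, $\lambda_t\to0$ as $t\to\infty$, $t_n\to\infty$, and (C1), (C2) hold.

For uniformly asymptotically regular (u.a.r.) semigroups, Domínguez Benavides, López Acedo and Xu [2] and Aleyner and Reich [1] studied constant $f$. In 2008, Song and Xu [17] proved convergence in reflexive, strictly convex spaces with a uniformly Gâteaux differentiable norm. In 2010, Jung [10] proved it in reflexive spaces with a weakly sequentially continuous duality mapping.

All these theorems assume weak compactness and a strengthened form of smoothness. In this paper we show that, for u.a.r. semigroups, the first assumption is superfluous, while the second cannot be reduced to Fréchet differentiability.

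1. If the norm is uniformly Gâteaux differentiable, both schemes converge for every u.a.r. semigroup, and every nonexpansive retract of $C$ is sunny (Theorem 3.2, Corollary 3.3).
2. This condition on the norm is equivalent to convergence of (1.3), for each constant $f$, uniformly over semigroups with convex $F\ni0$ and a common exponential rate of attraction (Theorem 3.5).
3. In a Fréchet smooth space, a nonexpansive retract need not be a sunny nonexpansive retract. This happens in a renorming of each nonreflexive space with separable dual (Theorem 3.8).
4. In a uniformly convex, Fréchet smooth renorming of $\ell^2$ with Opial's property, each of (1.1)–(1.4) can fail to converge weakly, whatever admissible parameters are prescribed (Theorem 3.10). So Reich's question has a negative answer even for such a space.

We know of no earlier example as in (3), and of no earlier example of divergence of (1.1) in a uniformly convex smooth space when fixed points exist.

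## 2. Preliminaries

Let $J$ be the normalized duality mapping. If $E$ is smooth, $J$ is single-valued and norm-to-weak* continuous, and
$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle.\tag{2.1}$$
For $u\in E$ and $r>0$, put
$$\rho_u(r)=\sup_{\|x\|=1}\tfrac12\big(\|x+ru\|+\|x-ru\|\big)-1.$$
The ratio $\rho_u(r)/r$ is nondecreasing. The norm is *uniformly Gâteaux differentiable* if $\rho_u(r)/r\to0$ as $r\to0$ for each $u$. Equivalently, $J$ is single-valued and each function $\langle u,J(\cdot)\rangle$ is uniformly continuous on the unit sphere, hence on bounded sets. Every separable space has an equivalent norm of this kind [6, Section II.6].

We say that a separable space $H$ has *property* (K) if $H^*$ is strictly convex and $g_n\overset{*}{\rightharpoonup}g$, $\|g_n\|\to\|g\|$ together imply $\|g_n-g\|\to0$. By Šmulyan's criterion, (K) makes the norm of $H$ Fréchet differentiable. If $H^*$ is separable, then $H$ has an equivalent norm with locally uniformly convex dual norm [6, Section II.2], and such a norm has (K).

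A retraction $Q$ of $C$ onto $F$ is *sunny* if $Q(Qx+t(x-Qx))=Qx$ whenever $t\ge0$ and this point belongs to $C$. In a smooth space, a retraction $Q$ is sunny and nonexpansive if and only if
$$\langle x-Qx,J(p-Qx)\rangle\le0,\qquad x\in C,\ p\in F;\tag{2.2}$$
see [5, 8]. For $f\in\Sigma_C$ we consider the variational inequality
$$q\in F,\qquad\langle f(q)-q,J(p-q)\rangle\le0\quad\text{for all }p\in F.\tag{2.3}$$
Adding the inequalities for two solutions shows that it has at most one.

A family of self-mappings of $C$ has the *hereditary fixed point property* if each nonempty, bounded, closed, convex set invariant under the family contains a common fixed point.

As in [10], a semigroup is *u.a.r.* if, for each bounded $K\subset C$,
$$\lim_{t\to\infty}\sup_{x\in K}\|T(s)T(t)x-T(t)x\|=0\tag{2.4}$$
uniformly in $s\ge0$. Then $T(t)$ converges, uniformly on bounded sets, to a nonexpansive retraction $T(\infty)$ of $C$ onto $F$. In particular, $F\ne\emptyset$ and the hereditary fixed point property holds. If (2.4) holds only for each fixed $s$, as in [17], we call the semigroup *u.a.r. in the wide sense*.

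The first two lemmas are from [7] and [20]. The other three are standard.

**Lemma 2.1** (Ekeland). *Let $\Phi\ge0$ be continuous on a nonempty complete metric space $(M,d)$, and let $\varepsilon>0$. There is $z\in M$ with $\Phi(z)\le\inf\Phi+\varepsilon$ and $\Phi(y)\ge\Phi(z)-\varepsilon d(y,z)$ for all $y\in M$.*

**Lemma 2.2.** *Suppose $s_n\ge0$ and $s_{n+1}\le(1-a_n)s_n+a_n\beta_n$, where $a_n\in[0,1]$, $\sum a_n=\infty$ and $\limsup\beta_n\le0$. Then $s_n\to0$.*

**Lemma 2.3.** *Let $E$ be smooth, $T:C\to C$ nonexpansive, $f\in\Sigma_C$, $0<\lambda<1$ and $x=\lambda f(x)+(1-\lambda)Tx$. Then*
$$\langle f(x)-x,J(y-x)\rangle\le\lambda^{-1}\|y-Ty\|\,\|y-x\|,\qquad y\in C.\tag{2.5}$$
*If $Tp=p$, then*
$$(1-k)\|x-p\|^2\le\langle f(p)-p,J(x-p)\rangle.\tag{2.6}$$

**Proof.** We have $(I-T)x=\frac{\lambda}{1-\lambda}(f(x)-x)$ and $\langle(I-T)y-(I-T)x,J(y-x)\rangle\ge0$. This gives (2.5). For (2.6), take $y=p$ and use $\|f(x)-f(p)\|\le k\|x-p\|$. □

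**Lemma 2.4.** *Let the semigroup be u.a.r. in the wide sense, with $F\neq\emptyset$, and let the parameters be admissible. Then $\{x_t\}$ and $\{x_n\}$ are bounded, and for every $s\ge0$,*
$$\|T(s)x_t-x_t\|\to0,\qquad\|T(s)x_n-x_n\|\to0.$$

**Proof.** Large balls in $C$ centered at a point of $F$ are invariant under $f$ and all $T(t)$, which gives boundedness. Hence $x_t-T(t)x_t\to0$ and $x_{n+1}-T(t_n)x_n\to0$. Now apply (2.4). □

**Lemma 2.5.** *Let $P$ be a nonexpansive retraction of $C$ onto a convex set $F$. The equation $y'=Py-y$ generates a u.a.r. nonexpansive semigroup on $C$ with fixed point set $F$, and*
$$\operatorname{dist}(T(t)x,F)\le e^{-t}\operatorname{dist}(x,F).$$
*If a $C^1$ curve $z$ in $C$ satisfies $z'=Pz-z+\xi$, then*
$$\|z(t)-T(t)x\|\le\|z(0)-x\|+\int_0^t\|\xi(\tau)\|\,d\tau.$$

**Proof.** Solutions exist and remain in $C$ [3, Chapter I]. The formula
$$T(t)x=e^{-t}x+\int_0^te^{\tau-t}PT(\tau)x\,d\tau$$
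and Gronwall's inequality give the last estimate, and with it nonexpansiveness. The formula also shows that $T(t)x\in e^{-t}x+(1-e^{-t})F$, which gives the distance estimate. Finally, $\|T(s)y-y\|\le2\operatorname{dist}(y,F)$ for all $s$ and $y$. □

## 3. Main results

We begin with convergence. The classical argument [14, 18] uses weak compactness to minimize an asymptotic distance function. We use Ekeland's principle on the fixed point set instead.

**Proposition 3.1.** *Let the norm of $E$ be uniformly Gâteaux differentiable. Let $\mathcal S$ be a family of nonexpansive self-mappings of $C$ with the hereditary fixed point property and with common fixed point set $F\ne\emptyset$. Suppose that*
$$x_n=\lambda_nf(x_n)+(1-\lambda_n)T_nx_n,\qquad T_n\in\mathcal S,\quad\lambda_n\in(0,1),\quad f\in\Sigma_C,$$
*and that $\|Sx_n-x_n\|\to0$ for each $S\in\mathcal S$. Then (2.3) has a solution $q$, and $x_n\to q$.*

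**Proof.** By (2.6), $\{x_n\}$ is bounded. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and put
$$\Phi(y)=\tfrac12\lim_{\mathcal U}\|x_n-y\|^2.$$
This function is continuous and convex, with bounded sublevel sets. Also $\Phi(Sy)\le\Phi(y)$ for $S\in\mathcal S$. For $0<\varepsilon\le1$, let $z=z_\varepsilon\in F$ be given by Lemma 2.1 applied to $\Phi|_F$.

*Step 1. For all $w\in C$, we have $\Phi(w)\ge\Phi(z)-\varepsilon\|w-z\|$.* The set
$$\{y\in C:\ \Phi(y)\le\Phi(w),\ \|y-z\|\le\|w-z\|\}$$
contains $w$ and is bounded, closed, convex and $\mathcal S$-invariant. It therefore contains some $y\in F$, and
$$\Phi(w)\ge\Phi(y)\ge\Phi(z)-\varepsilon\|y-z\|\ge\Phi(z)-\varepsilon\|w-z\|.$$

*Step 2. We have $\inf_F\Phi=0$.* Put $v=f(z)-z$. For $0<\theta<1$, (2.1) and Step 1 give
$$\lim_{\mathcal U}\langle v,J(x_n-z-\theta v)\rangle\le\frac{\Phi(z)-\Phi(z+\theta v)}{\theta}\le\varepsilon\|v\|.$$
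Since $\langle v,J(\cdot)\rangle$ is uniformly continuous on bounded sets, we may let $\theta\to0$. By (2.6),
$$2(1-k)\Phi(z_\varepsilon)\le\varepsilon\|f(z_\varepsilon)-z_\varepsilon\|.$$
The points $z_\varepsilon$ lie in a bounded set, so $\Phi(z_\varepsilon)\to0$.

*Step 3. Conclusion.* We have $\|z_\varepsilon-z_\delta\|\le\sqrt{2\Phi(z_\varepsilon)}+\sqrt{2\Phi(z_\delta)}$. Hence $z_\varepsilon$ converges to some $q\in F$ with $\Phi(q)=0$. Passing to the limit along $\mathcal U$ in (2.5), with $y\in F$, shows that $q$ solves (2.3). The solution is unique, so $x_n\to q$ along every free ultrafilter. Thus $x_n\to q$. □

**Theorem 3.2.** *Let $E$ be a Banach space with a uniformly Gâteaux differentiable norm. Let $\{T(t)\}$ be a nonexpansive semigroup on $C$ that is u.a.r. in the wide sense, with $F\ne\emptyset$, and fix admissible parameters. The following are equivalent:*

(a) *the semigroup has the hereditary fixed point property;*

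(b) *the scheme (1.3) converges strongly for every $f\in\Sigma_C$;*

(c) *the scheme (1.4) converges strongly for every $f\in\Sigma_C$ and $x_0\in C$.*

*In this case both limits equal the solution of (2.3). For a u.a.r. semigroup all three statements hold.*

**Proof.** Suppose that (b) or (c) holds, and let $D$ be a nonempty closed convex invariant set. Take $f\equiv u\in D$ and $x_0=u$. The scheme stays in $D$, and its limit belongs to $F$ by Lemma 2.4. This proves (a).

Assume (a). Lemma 2.4 and Proposition 3.1 give (b), with limit the solution $q$ of (2.3). To prove (c), denote the solution of (1.3) by $z_t$. For each fixed $t$, (2.5) and Lemma 2.4 give
$$\limsup_{n\to\infty}\langle f(z_t)-z_t,J(x_n-z_t)\rangle\le0.$$
Since $z_t\to q$, uniform continuity yields
$$\limsup_{n\to\infty}\langle f(q)-q,J(x_n-q)\rangle\le0.$$
By (2.1),
$$\|x_{n+1}-q\|^2\le(1-(1-k)\alpha_n)\|x_n-q\|^2+2\alpha_n\langle f(q)-q,J(x_{n+1}-q)\rangle.$$
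Lemma 2.2 proves (c). The last assertion holds because u.a.r. semigroups satisfy (a). □

**Corollary 3.3.** *Let the norm of $E$ be uniformly Gâteaux differentiable.*

(a) *Let $T:C\to C$ be nonexpansive with a fixed point. Then (1.1) converges strongly for every $u\in C$ if and only if $T$ has the hereditary fixed point property.*

(b) *Every nonexpansive retract of $C$ is a sunny nonexpansive retract of $C$.*

**Proof.** For (a), sufficiency is Proposition 3.1 with $\mathcal S=\{T\}$. Necessity follows by taking $u$ in the invariant set. For (b), a nonexpansive retraction has the hereditary fixed point property, so $Qu=\lim z_\lambda$ exists. It satisfies (2.2) by Proposition 3.1. □

**Remark 3.4.** (1) Theorem 3.2 contains both theorems of Jung [10]. Indeed, let $E$ be reflexive with a weakly sequentially continuous duality mapping $J_\varphi$. If $x_n,y_n$ are unit vectors with $x_n-y_n\to0$, then along a subsequence they have a common weak limit, so $J_\varphi x_n-J_\varphi y_n\overset{*}{\rightharpoonup}0$. On the unit sphere $J_\varphi=\varphi(1)J$. Hence the norm is uniformly Gâteaux differentiable.

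(2) The setting of Song and Xu [17] is also covered. In a reflexive strictly convex space, the point of a closed convex invariant set nearest to a given common fixed point is itself fixed.

(3) Corollary 3.3 removes weak compactness from the results of [14, 18] on (1.1). A recent preprint [13] establishes the fixed point property for all reflexive spaces. We do not use it, and our results apply to nonreflexive spaces as well.

Next we show what uniform Gâteaux differentiability is equivalent to. For $u\in E$, let $\mathcal A_u$ be the class of nonexpansive semigroups, on closed convex sets containing $u$, such that $F$ is convex, $0\in F$ and
$$\operatorname{dist}(T(t)x,F)\le e^{-t}\|x\|\quad\text{for all }t\text{ and }x.$$
All these semigroups are u.a.r.

**Theorem 3.5.** *Let $E$ be any Banach space, and let $\lambda_t\in(0,1)$ tend to $0$. The following are equivalent:*

(a) *the norm is uniformly Gâteaux differentiable;*

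(b) *for each $u\in E$, the scheme (1.3) with $f\equiv u$ converges strongly, uniformly over $\mathcal A_u$.*

*If (a) holds and $f\equiv u$, then for every u.a.r. semigroup with convex $F\ni0$ the limit $q$ satisfies*
$$\|x_t-q\|\le\frac{2\rho_u(r)}{r}+\sqrt{\frac{2\operatorname{dist}(x_t,F)}{r}}\qquad\text{for all }r>0.\tag{3.1}$$

**Proof.** *Step 1. (a) implies (3.1) and (b).* Put $h=x_t-q$ and $d=\|h\|$. We may assume $d>0$. Put $j=J(h)/d$. By (2.6), $j(u-q)\ge d$.

By (2.3), $\|q-p\|\le\|q-p+\theta(u-q)\|$ for $p\in F$ and $0<\theta<1$. Take $p=(1-\theta)y$ with $y\in F$, and divide by $1-\theta$. This gives
$$\|y-q-\tau q\|\le\|y-q-\tau u\|\qquad(y\in F,\ \tau>0).$$
With $\eta=\operatorname{dist}(x_t,F)$, it follows that $\|h-\tau q\|\le\|h-\tau u\|+2\eta$. Moreover,
$$\|h-\tau q\|\ge d-\tau j(q),\qquad\|h-\tau u\|\le d-\tau j(u)+2d\rho_u(\tau/d).$$
Therefore $\tau d\le2d\rho_u(\tau/d)+2\eta$. Taking $\tau=rd$ gives
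$$d\le\frac{2\rho_u(r)}r+\frac{2\eta}{rd},$$
which implies (3.1). For semigroups in $\mathcal A_u$ we have $\|x_t\|\le\|u\|$, so $\eta\le(2\lambda_t+e^{-t})\|u\|$. This proves (b).

*Step 2. If (a) fails, so does (b).* There are a unit vector $u$ and $\varepsilon>0$ with $2\rho_u(r)>\varepsilon r$ for all $r>0$. Given $r$, choose a unit vector $v$ with $\|v+ru\|+\|v-ru\|>2+\varepsilon r$. Norming functionals $g_\pm$ of $v\pm ru$ satisfy
$$g_\pm(v)\ge1-2r,\qquad(g_+-g_-)(u)\ge\varepsilon.$$
Let $j$ be a norming functional of $v$. After replacing $(v,j)$ by $(-v,-j)$ if necessary, we obtain a unit functional $g$, equal to $g_+$ or $-g_-$, with
$$g(v)\ge1-2r,\qquad g(u)\ge j(u)+\varepsilon/2.$$

On the closed unit ball define
$$Py=\max\{j(y),\,g(y)-3r\}\,v.$$
This is a nonexpansive retraction onto the segment $F=[-v,v]$. Its semigroup from Lemma 2.5 belongs to $\mathcal A_u$.

Within distance $r/2$ of $F$ we have $Py=j(y)v$, so $j$ is constant along trajectories starting there. Hence $j(x_t)=j(u)$ for large $t$, and $x_t\to q=j(u)v$.

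On the whole ball, $g(Py)\ge g(y)-5r$, so $g(T(t)y)\ge g(y)-5rt$. Thus $g(x_t)\ge g(u)-5rt/\lambda_t$, whereas $g(q)\le j(u)+2r$. Consequently
$$\|x_t-q\|\ge\varepsilon/2-2r-5rt/\lambda_t.$$
For each $t$, the right side exceeds $\varepsilon/4$ when $r$ is small enough. So the convergence is not uniform. □

We turn to the counterexamples. Without smoothness, divergence is easy. In the plane with the $\ell^1$ norm, $P(a,s)=(a+\gamma(s),0)$ is a nonexpansive retraction whenever $\gamma$ is $1$-Lipschitz and $\gamma(0)=0$. For $T=P$ and $u=(0,1)$, the first coordinate of (1.1) is $(1-\lambda)\gamma(\lambda)/\lambda$, which can oscillate. Oscillation across scales is a familiar source of divergence for discounted values of stochastic games [19].

In a smooth space a hyperplane admits at most one projection of norm one, so this example cannot be copied. We shall instead use a sequence of projections whose norms tend to one, and absorb the errors by a slight contraction.

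We identify a space $H$ with the hyperplane $H\times\{0\}$ of $H\oplus\mathbb R$. A pair $(g,\beta)\in H^*\oplus\mathbb R$ acts by $(h,\sigma)\mapsto g(h)+\beta\sigma$.

**Lemma 3.6.** *Let $H$ be separable with property (K). Let $\{v_n\}\subset H$ be weakly Cauchy, and put $\ell(g)=\lim g(v_n)$ for $g\in H^*$. Let $\varepsilon_n>0$ tend to $0$. Then $E=H\oplus\mathbb R$ has an equivalent Fréchet differentiable norm such that*
$$\|(h,0)\|=\|h\|,\qquad\|h+\sigma v_n\|^2+\sigma^2\le(1+\varepsilon_n)\|(h,\sigma)\|^2\quad(n\ge1),\tag{3.2}$$
*and*
$$J(h,0)=\big(J_Hh,\ \ell(J_Hh)\big).\tag{3.3}$$

**Proof.** Start with the equivalent norm
$$|(h,\sigma)|^2=\sup_n\frac{\|h+\sigma v_n\|^2+\sigma^2}{1+\varepsilon_n}.$$
It satisfies (3.2). Its dual ball is the weak* closed convex hull of the sets
$$B_n=\{(g,\beta):\ \|g\|^2+(\beta-g(v_n))^2\le(1+\varepsilon_n)^{-1}\}.$$

*Step 1. The only norm-preserving extension of $g\in H^*$ for $|\cdot|$ is $(g,\ell(g))$.* We may assume $\|g\|=1$. The extensions form a nonempty compact segment. This segment is a face of the dual ball, because $H^*$ is strictly convex. Each endpoint $(g,\beta)$ is therefore an extreme point. By Milman's theorem and separability, it is the weak* limit of a sequence $(g_i,\beta_i)\in B_{n_i}$.

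Lower semicontinuity gives $\|g_i\|\to1$. Hence $n_i\to\infty$ and $\beta_i-g_i(v_{n_i})\to0$. By (K), $g_i\to g$ in norm. Thus $\beta=\lim g(v_{n_i})=\ell(g)$.

*Step 2. Smoothing.* Let $|\cdot|_*$ be the norm dual to $|\cdot|$, and put
$$\|(g,\beta)\|_*^2=\tfrac12\|g\|^2+\tfrac12|(g,\beta)|_*^2.$$
This equivalent norm is weak* lower semicontinuous, so it is dual to a norm $\|\cdot\|$ on $E$. We have
$$\|g\|\le\|(g,\beta)\|_*\le|(g,\beta)|_*,$$
and the first inequality is an equality exactly when $\beta=\ell(g)$. Hence $\|\cdot\|\ge|\cdot|$, the two norms agree on $H$, and (3.2) and (3.3) hold.

It remains to verify (K) for $E$. If $\|\cdot\|_*$ is constant on a segment, then both of its defining terms are constant there, by convexity. Strict convexity of $H^*$ shows that $g$ is constant on the segment. A convex function of $\beta$ that is constant on a nondegenerate interval attains its minimum throughout that interval. By Step 1, the segment is a point.

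Finally, suppose $(g_i,\beta_i)\overset{*}{\rightharpoonup}(g,\beta)$ with convergence of the norms. Lower semicontinuity of both terms forces $\|g_i\|\to\|g\|$, so $g_i\to g$ in norm. Also $\beta_i\to\beta$. □

Now let $H$ be a Banach space, let $\{v_n\}\subset H$ be bounded, and let $0<\varepsilon_n\to0$. Let $E=H\oplus\mathbb R$ carry any equivalent norm satisfying (3.2). Let $F\subset H$ be closed and convex, with $B_H\subset F\subset LB_H$, where $B_H$ is the closed unit ball. We consider two settings.

**(A)** All $v_n$ belong to $F$, the set $C$ is $\{(h,s):0\le s\le1,\ h\in(1-s)F\}$, and $R$ is the identity of $F$.

**(B)** $C=E$, and $R$ is a sunny nonexpansive retraction of $H$ onto $F$.

Put $c=1/(2L^2)$ and $\kappa(s)=(1+cs^2)^{-1/2}$. Take $1=b_1>b_2>\cdots\to0$ and integers $m_1<m_2<\cdots$ such that
$$1+\varepsilon_{m_i}\le\frac{1+cb_{i+1}^2}{1+cb_{i+1}^2/2}.\tag{3.4}$$
This holds as soon as $m_i$ is large enough. Let $\gamma:\mathbb R\to H$ be the odd Lipschitz curve with $\gamma'=v_{m_i}$ on $(b_{i+1},b_i)$ and $\gamma'=v_{m_1}$ on $(1,\infty)$. Define
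$$P(h,s)=\kappa(s)\,R\big(h+\gamma(s)\big),\qquad(h,s)\in C.\tag{3.5}$$

**Lemma 3.7.** *In both settings, $P$ is a nonexpansive retraction of $C$ onto $F$.*

**Proof.** In setting (A) we have $\gamma(s)\in sF$, so $h+\gamma(s)\in F$ and $P$ is well defined. In both settings $P$ maps into $F$ and fixes $F$.

Consider a segment in $C$ with direction $(y,\sigma)$. If $\sigma=0$, then $P$ is clearly nonexpansive on it. Let $\sigma\neq0$. The image of the segment is a Lipschitz curve. At all but countably many points we have $\gamma'(s)=v_{m_i}$ for some $i$ with $|s|>b_{i+1}$. At such a point, by the Cauchy–Schwarz inequality and (3.2), the speed of the image is at most
$$\kappa(s)\|y+\sigma v_{m_i}\|+L|\kappa'(s)|\,|\sigma|\le\big(\kappa(s)^2+L^2\kappa'(s)^2\big)^{1/2}(1+\varepsilon_{m_i})^{1/2}\|(y,\sigma)\|.$$
Now
$$\kappa(s)^2+L^2\kappa'(s)^2=\frac1{1+cs^2}+\frac{cs^2/2}{(1+cs^2)^3}\le\frac{1+cs^2/2}{1+cs^2}.$$
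The last expression decreases with $|s|$. By (3.4), the speed is at most $\|(y,\sigma)\|$. Integration along the segment completes the proof. □

**Theorem 3.8.** *Let $X$ be a nonreflexive Banach space with separable dual. There are an equivalent Fréchet differentiable norm on $X$, closed convex sets $F\subset C\subset X$ with $F$ bounded, and a point $u\in C$, such that:*

(a) *$F$ is a nonexpansive retract of $C$, and is the fixed point set of a u.a.r. nonexpansive semigroup on $C$;*

(b) *there is no sunny nonexpansive retraction of $C$ onto $F$;*

(c) *for every u.a.r. nonexpansive semigroup on $C$ with fixed point set $F$, and all admissible parameters, neither (1.3) nor (1.4) with $f\equiv u$ converges strongly.*

*For $X=c_0$, one can take $C=X$.*

**Proof.** *Step 1. Construction.* Write $X=H\oplus\mathbb R$, and renorm $H$ to have (K). Since $H$ is nonreflexive and $H^*$ is separable, there is a weakly Cauchy sequence $\{v_n\}$ in $\frac12B_H$ that does not converge weakly. Apply Lemma 3.6 with $\varepsilon_n=1/n$. Use setting (A), with $F=B_H$ and $u=(0,1)$. Lemmas 3.7 and 2.5 give (a).

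For $X=c_0$, take $H=c_0$ with the norm whose dual norm is $(\|g\|_1^2+\|g\|_2^2)^{1/2}$. It has (K): the dual norm is strictly convex, and coordinatewise convergence with convergence of $\ell^1$ norms implies convergence in $\ell^1$. It is a lattice norm, and
$$\|h\|_\infty/\sqrt2\le\|h\|\le\|h\|_\infty.$$
Put $F=\{h:\|h\|_\infty\le2\}$. Coordinatewise truncation is a sunny nonexpansive retraction $R$ of $H$ onto $F$. We may thus use setting (B), with $v_n=\frac12(e_1+\dots+e_n)$ and $u=(0,1)$.

*Step 2. The inequality (2.3) with $f\equiv u$ has no solution.* Suppose that $q$ is one. By (3.3),
$$\ell(g)\le g(q)\qquad\text{for }g=J_H(p-q),\ p\in F.$$
Taking $p=0$ gives $\|q\|^2\le\ell(J_Hq)\le\frac12\|q\|$. So $q$ is an interior point of $F$ in $H$. By homogeneity and symmetry, $\ell(g)=g(q)$ for every $g\in J_H(H)$. These functionals are norm dense in $H^*$ by the Bishop–Phelps theorem. Hence $v_n\rightharpoonup q$, a contradiction. In view of (2.2), this proves (b).

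*Step 3. Proof of (c).* By Lemma 2.4, a strong limit $q$ of either scheme belongs to $F$. For (1.3), it solves (2.3) by (2.5). For (1.4), put $y_n=T(t_n)x_n$, so that $y_n\to q$. For $p\in F$, (2.1) gives
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2+2\alpha_n\langle u-y_n,J(x_{n+1}-p)\rangle.$$
The last pairing tends to $\langle u-q,J(q-p)\rangle$. This number is nonnegative because $\sum\alpha_n=\infty$. So $q$ again solves (2.3), contrary to Step 2. □

The preceding example uses nonreflexivity. To obtain divergence in a renormed Hilbert space, we adapt the scales $b_i$ to the parameters.

**Lemma 3.9.** *In setting (A) or (B), let $u=(a,1)\in C$ and $f\equiv u$, and fix admissible parameters. There are scales $\{b_i\}$ and sequences $r_i\to\infty$, $n_i\to\infty$ with the following property. For any $\{m_i\}$ satisfying (3.4), and the semigroup generated by $y'=Py-y$, the schemes (1.3) and (1.4) satisfy, respectively,*
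$$\|x_{r_i}-q_i\|\to0,\qquad\|x_{n_i}-q_i\|\to0,\qquad\text{where }q_i=R(a+v_{m_i}).$$
*The same statement holds when $T(t)$ and $T(t_n)$ are replaced in the schemes by $T(\infty)$.*

**Proof.** Put $V=\sup\|v_n\|$. Below, $K$ denotes constants independent of $i$ and of the choices of scales and indices.

*Step 1. An estimate at the $i$-th scale.* Fix $i$, and put $\pi(h,s)=h+sv_{m_i}$ and $w=\pi u$. For $x=(h,s)$ define
$$\Delta(x)=\|\pi x-q_i-s(w-q_i)\|.$$
This is the norm of an affine function that vanishes at $u$. Hence, for $0\le\alpha\le1$,
$$\Delta(\alpha u+(1-\alpha)x)=(1-\alpha)\Delta(x),\qquad\|x-q_i\|\le\Delta(x)+K|s|.\tag{3.6}$$

Let $x\in C$ with $0\le s\le b_i$. From (3.5),
$$\|Px-R\pi x\|\le L(1-\kappa(s))+\|\gamma(s)-sv_{m_i}\|\le s^2+2V\min\{s,b_{i+1}\}.$$
The second coordinate of $T(\tau)x$ is $se^{-\tau}$. Therefore $z(\tau)=\pi T(\tau)x$ satisfies
$$z'=Rz-z+\xi,\qquad\|\xi(\tau)\|\le s^2e^{-2\tau}+2V\sqrt{b_{i+1}}\,e^{-\tau/2}.$$
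Since $R$ is sunny, the curve $q_i+se^{-\tau}(w-q_i)$ solves the same equation with $\xi=0$. Put $\beta_i=4V\sqrt{b_{i+1}}$. Lemma 2.5, applied to $R$, gives
$$\Delta(T(t)x)\le\Delta(x)+s^2+\beta_i\qquad(0\le t\le\infty).\tag{3.7}$$

We now choose the scales inductively. Suppose that $b_i$ has been chosen.

*Step 2. The implicit scheme.* Choose $r_i\ge i$ such that $\lambda=\lambda_{r_i}\le b_i/2$. The second coordinate $s$ of $x_{r_i}$ satisfies $s=\lambda+(1-\lambda)e^{-r_i}s$. Thus $0<s\le2\lambda\le b_i$. By (3.6) and (3.7),
$$\Delta(x_{r_i})\le\frac{s^2+\beta_i}{\lambda}\le2b_i+\frac{\beta_i}{\lambda_{r_i}}.$$

*Step 3. The explicit scheme.* By (C2), the difference of the sequences produced by two initial points tends to zero. We may therefore take $x_0=u$, and then $\|x_n\|\le\|u\|$ for all $n$. The second coordinates satisfy
$$s_0=1,\qquad s_{n+1}=\alpha_n+(1-\alpha_n)e^{-t_n}s_n.$$
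They depend only on the parameters, and they tend to $0$.

Choose $N\ge i$ such that $s_n\le b_i$ and $t_n\ge1$ for $n\ge N$. Put $D_n=\Delta(x_n)+2b_is_n$. Then $D_N\le K$. Using $e^{-t_n}\le\frac12$, we obtain from (3.6) and (3.7)
$$D_{n+1}\le(1-\alpha_n)D_n+2b_i\alpha_n+\beta_i\qquad(n\ge N).$$
Choose $n_i>N$ with $\prod_{N\le n<n_i}(1-\alpha_n)\le b_i$. Then
$$\Delta(x_{n_i})\le(K+2)b_i+n_i\beta_i.$$

*Step 4. The next scale.* The numbers $r_i$ and $n_i$ depend only on $i$, $b_i$ and the parameters. Choose $b_{i+1}\le b_i/2$ so small that
$$\beta_i\le b_i\min\{\lambda_{r_i},1/n_i\}.$$
By (3.6), both $x_{r_i}$ and $x_{n_i}$ are then within $Kb_i$ of $q_i$.

For $T(\infty)$, use (3.7) with $t=\infty$ and replace $e^{-r_i}$ and $e^{-t_n}$ by $0$. □

Recall that a space has *Opial's property* if $x_n\rightharpoonup0$ and $y\ne0$ imply $\liminf\|x_n\|<\liminf\|x_n+y\|$.

**Theorem 3.10.** *There are an equivalent norm on $\ell^2$ that is uniformly convex, Fréchet differentiable and has Opial's property, and a point $u$, such that the following hold in the resulting space $E$.*

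(a) *For any admissible parameters, there is a u.a.r. nonexpansive semigroup on $E$ for which neither (1.3) nor (1.4), with $f\equiv u$ and any $x_0$, converges weakly.*

(b) *For any $\{\alpha_n\}\subset(0,1)$ satisfying (C1) and (C2), there is a nonexpansive retraction $T$ of $E$ onto a bounded convex set for which neither (1.1) nor (1.2) converges weakly.*

**Proof.** *Step 1. The norm.* Let $H=\ell^2$, with its usual norm and basis $\{e_j\}$. Define the weakly null sequence
$$v_{3j-2}=e_j,\qquad v_{3j-1}=-e_j,\qquad v_{3j}=0,$$
and put $\varepsilon_n=1/j$ for these three indices. Let $\|\cdot\|_0$ be the norm constructed in Lemma 3.6 from $\{2v_n\}$. On $E=H\oplus\mathbb R$ put
$$\|(h,\sigma)\|^2=\tfrac12\|(h,\sigma)\|_0^2+\tfrac12(\|h\|^2+\sigma^2).$$
This norm is Fréchet differentiable. The Hilbertian term makes it uniformly convex. It satisfies (3.2) for $\{v_n\}$, because
$$\|h+\sigma v_n\|^2\le\tfrac12\|h+2\sigma v_n\|^2+\tfrac12\|h\|^2.$$

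Every stage of the construction is invariant under changes of signs of the coordinates, including $\sigma$. If $x_n\rightharpoonup0$, it follows that $\|x_n+y\|-\|x_n-y\|\to0$, first for finitely supported $y$ and then for all $y$. The point $x_n$ is the midpoint of $x_n+y$ and $x_n-y$, so uniform convexity gives Opial's property.

*Step 2. Divergence.* Use setting (B), with $F=B_H$, with $R$ the metric projection of $H$ onto $F$, and with $u=(e_1,1)$. In Lemma 3.9, choose $m_i$ of the form $3j$ for even $i$, and of the form $3j_i-2$ with $j_i>1$ for odd $i$. Then
$$q_i=e_1\quad(i\text{ even}),\qquad q_i=\frac{e_1+e_{j_i}}{\sqrt2}\quad(i\text{ odd}).$$
For each scheme, the $e_1$-coordinate therefore has both $1$ and $1/\sqrt2$ as cluster values. This proves (a).

The last assertion of Lemma 3.9, with $T=T(\infty)$ and $\lambda_t=1/(1+t)$, proves (b). □

**Corollary 3.11.** *Let $X$ have separable dual, and fix admissible parameters. The following are equivalent:*

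(a) *$X$ is finite-dimensional;*

(b) *for every equivalent Fréchet differentiable norm, (1.3) converges strongly for all u.a.r. nonexpansive semigroups on closed convex sets $C$ and all $f\in\Sigma_C$.*

*The same equivalence holds for (1.4).*

**Proof.** In finite dimensions a differentiable norm is uniformly Gâteaux differentiable, and Theorem 3.2 applies.

Otherwise write $X=H\oplus\mathbb R$ and renorm $H$ to have (K). A separated sequence in $B_H$ has a weakly Cauchy subsequence $\{v_n\}$. Apply Lemmas 3.6 and 3.9 in setting (A), with $F=B_H$ and $u=(0,1)$. The points $q_i=v_{m_i}$ are separated, so neither scheme converges strongly. □

**Remark 3.12.** (1) The mapping $T$ in Theorem 3.10(b) preserves the ball of radius $\|u\|$ about $0$. This ball is weakly compact and has the fixed point property, by uniform convexity. Since (C1) and (C2) are necessary [9], no sequence $\{\alpha_n\}\subset(0,1)$ has the property asked for in [15] in this space.

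(2) By Theorem 3.10(a), weak sequential continuity of the duality mapping in [10] cannot be replaced by Opial's property, even together with uniform convexity and Fréchet differentiability.

(3) By Corollary 3.3 and Theorem 3.8, Bruck's theorem [5] extends from uniformly smooth norms to all uniformly Gâteaux differentiable norms, but not to all Fréchet differentiable norms.

(4) Theorem 3.5 characterizes convergence that is uniform over $\mathcal A_u$. We do not characterize the norms for which the schemes merely converge for each u.a.r. semigroup separately. Theorem 3.8 makes no assertion about reflexive spaces.
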